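\documentclass[11pt]{article}
\usepackage[square,numbers,comma,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{\indent{\sc Lemma}}
\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{rmk}{\indent{\sc Remark}}
\newtheorem{thm}{\indent{\sc Theorem}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On the invariant distribution of a diffusion approximation to Adaptive MCMC: a disproof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Adaptive Markov Chain Monte Carlo (AMCMC) sampler tunes its proposal while it runs. Basak and Biswas obtained a degenerate diffusion $(X_t,\theta_t)$ as a scaling limit of one such sampler. The main theorem of their paper \citep{BB} asserts that, for a standard Normal target, the $X$-marginal of the invariant distribution is $N(0,1)$. We show that this assertion is false for every value $q>0$ of the adaptation parameter: one application of It\^{o}'s lemma shows that the stationary second moment exceeds $1$. We also give a short proof of a corrected theorem. The invariant distribution exists and is unique, and its $X$-marginal becomes exactly $N(0,1)$ after weighting by $\theta^2$. The unweighted marginal is within $4/q$ of $N(0,1)$ in total variation, while its second moment tends to $3$ as $q\to0$. The proofs use neither hypoellipticity nor induction on moments.
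\end{abstract}

\noindent\textbf{Keywords and phrases}: Adaptive MCMC, Diffusion approximation, Invariant distribution, It\^{o}'s lemma, Time change.\\
\textbf{AMS Subject classification: 60J60, 60H10, 60J22, 65C05}

\section{Introduction}

The Random Walk Metropolis-Hastings algorithm samples from a target density by proposing random moves and rejecting some of them. Its efficiency depends on the scale of the proposal, and the best scale for high-dimensional product targets was found by Roberts \textit{et al.} \citep{RGG}. Adaptive MCMC, as in Haario \textit{et al.} \citep{HST}, learns the scale from the run itself. Adaptation can, however, change the limiting distribution. Roberts and Rosenthal \citep{RR} give examples of this, along with conditions that rule it out.

Basak and Biswas \citep{BBlimit} studied a sampler whose scale grows after an acceptance and shrinks after a rejection, and derived a diffusion limit for the position $X_t$ and the scale $\theta_t$. In \citep[Theorem 2]{BB} they state that, when the target is $N(0,1)$, so is the $X$-marginal of the invariant distribution. Their argument goes through moment bounds, H\"{o}rmander's condition and a recursion for the limiting moments. We know of no other proof and of no earlier correction.

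That theorem cannot be given a simpler proof, because it is false. The reason is brief. With $R=\sqrt{2\pi}\,q/\theta$, the drift of $R^2X^2-R^4/2$ equals
\[
2\pi q^2\,(1-X^2)+2q\,R\,(|X|+R)\,(|X|-R)^2 .
\]
In equilibrium the drift has mean zero. The second term has positive mean, and so $E(X^2)>1$. We make this rigorous, locate the error in \citep{BB}, and prove the statement that should take the place of the theorem. No result of \citep{BB} is used.

The correction rests on a classical principle: running a process at a variable speed divides its invariant measure by that speed. For Langevin samplers this is discussed by Leroy \textit{et al.} \citep{LLLH}. The work closest to ours is that of Leimkuhler \textit{et al.} \citep[Section 2.1]{LLW}. There, as here, the speed is a function of a moving average along the path, and the target is recovered by weighting with the speed. They discuss ergodicity for smooth coefficients and a speed bounded above and below, and these assumptions fail for the present diffusion. Our other tools are also standard. Existence follows the Lyapunov function and Krylov--Bogolyubov method (see \citep{Kh}), uniqueness is an elementary case of asymptotic coupling (see \citep{HMS}), and the total variation bound uses Stein's equation (see \citep{CGS}). The linear equation for $1/\theta_t$, and the use of test functions of the form $x^2\theta^{a}$, come from \citep{BB}.

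Section \ref{definition} introduces the diffusion and the notation. Section \ref{Main} states the result (Theorem \ref{main}) and proves it: existence in Section \ref{tight}, uniqueness in Section \ref{unique}, and the statements about marginals in Section \ref{identify}. The disproof is Lemma \ref{notnormal}, which can be read independently of the other lemmas. Section \ref{conclusion} concludes.

\section{Definitions}
\label{definition}

Fix $q>0$ and a target density $\psi$. The $n$th chain of \citep{BBlimit} moves at the times $1/n,2/n,\ldots$. From the state $(x,\theta)$ it proceeds as follows.
\begin{enumerate}
\item It proposes $x'=x+\theta\epsilon/\sqrt n$, where $\epsilon\sim N(0,1)$.
\item It moves to $x'$ with probability $\min\{1,\psi(x')/\psi(x)\}$. Let $\xi$ be the indicator of this move.
\item It multiplies $\theta$ by $\exp\{(\xi-1+q/\sqrt n)/\sqrt n\}$.
\end{enumerate}
When $\psi$ is the standard Normal density $\phi$, the limit obtained there as $n\to\infty$ is
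\begin{equation}
\label{SDE}
dX_t=-\frac{\theta_t^2}{2}X_t\,dt+\theta_t\,dW_t,\qquad
d\theta_t=\theta_t\Bigl(q-\frac{\theta_t|X_t|}{\sqrt{2\pi}}\Bigr)dt .
\end{equation}
This is Equation (3.1) of \citep{BB}, and we take it as our starting point. The state $Y_t=(X_t,\theta_t)$ lies in $S=\mR\times(0,\infty)$, and $W$ is a Brownian motion independent of $Y_0$. An \textit{invariant distribution} is a probability measure $\mu$ on $S$ for which the solution with $Y_0\sim\mu$ is stationary. We write $E_\mu$ for integration against $\mu$.

Put $\kappa=2\pi q^2$ and $R_t=\sqrt\kappa/\theta_t$. We describe a point of $S$ by $(x,\theta)$ or by $(x,r)$, as convenient. The second equation in (\ref{SDE}) becomes $dR_t=q(|X_t|-R_t)\,dt$, so that
\begin{equation}
\label{average}
R_t=e^{-qt}R_0+\int_0^t qe^{-q(t-s)}|X_s|\,ds .
\end{equation}
By It\^{o}'s lemma, for $f$ of class $C^2$,
\begin{equation}
\label{Ito}
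df(X_t,R_t)=Lf\,dt+\frac{\sqrt\kappa}{R_t}\,f_x\,dW_t,\qquad
Lf=\frac{\kappa}{2r^2}(f_{xx}-xf_x)+q(|x|-r)f_r .
\end{equation}

Besides basic It\^{o} calculus and Kolmogorov's zero-one law, we use two textbook facts.
\begin{itemize}
\item[(F1)] A continuous local martingale $M$ with $M_0=0$ converges a.s.\ on the event $\{\langle M\rangle_\infty<\infty\}$. If $\langle M\rangle_\infty=\infty$ a.s., then $M_t=B_{\langle M\rangle_t}$ for a standard Brownian motion $B$ \citep[Chapters IV and V]{RY}.
\item[(F2)] If $Y$ is a stationary process with continuous paths and $E|f(Y_0)|<\infty$, then $t^{-1}\int_0^tf(Y_s)\,ds$ converges a.s.\ and in $L^1$ as $t\to\infty$ (Birkhoff's theorem, \citep[Chapter 10]{Ka}).
\end{itemize}

\section{Main result}
\label{Main}

\begin{rmk}
As in \citep[Lemma 6]{BB}, the line $\theta=0$ is excluded. A solution started on it never moves, so every law on that line is trivially stationary.
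\end{rmk}

\begin{thm}
\label{main}
For every $q>0$ the following hold.
\begin{enumerate}
\item[(a)] Equation (\ref{SDE}) is non-explosive and has exactly one invariant distribution $\mu$. For every initial law, $t^{-1}\int_0^tP(Y_s\in\cdot)\,ds$ converges weakly to $\mu$.
\item[(b)] The $X$-marginal of $\mu$ is \textbf{not} $N(0,1)$. Under $\mu$, the variables $X$ and $R$ have finite moments of all positive orders, and
\begin{equation}
\label{identity}
E_\mu(X^2)=1+\frac1{\pi q}\,E_\mu\bigl[R\,(|X|+R)\,(|X|-R)^2\bigr]>1 .
\end{equation}
\item[(c)] We have $E_\mu(\theta^2)<\infty$, and the $X$-marginal of the weighted distribution $d\nu=\theta^2d\mu/E_\mu(\theta^2)$ is $N(0,1)$. For every initial law and every bounded Lipschitz function $h$,
\[
\lim_{t\to\infty}\frac{\int_0^t\theta_s^2\,h(X_s)\,ds}{\int_0^t\theta_s^2\,ds}=\int h(x)\phi(x)\,dx\qquad\mbox{a.s.}
\]
\end{enumerate}
\end{thm}

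The proof occupies Sections \ref{tight} to \ref{weighted}.

\subsection{Tightness}
\label{tight}

A single Lyapunov function controls $X_t$, $\theta_t$ and $1/\theta_t$ together.

\begin{lem}
\label{existence}
Equation (\ref{SDE}) is non-explosive. For every starting point $y\in S$, the measures $Q_t(y,\cdot)=t^{-1}\int_0^tP_y(Y_s\in\cdot)\,ds$, $t\ge1$, are tight on $S$, and their weak limit points as $t\to\infty$ are invariant. Every invariant distribution $\mu$ satisfies $E_\mu[\theta^2(1+X^4)]<\infty$.
\end{lem}

\pf If $|x|>r/2$, then $|x|\le4|x|^3/r^2\le(1+3x^4)/r^2$. This gives the first line below. The others use $(x^2-3)^2\ge0$, $x\sin x\le|x|$ and $\cos x\ge1-|x|$:
\begin{align*}
q^{-1}L(r)&=|x|-r\le-\frac r2+\frac{1+3x^4}{r^2},\\
\kappa^{-1}L(x^4)&=\frac{6x^2-2x^4}{r^2}\le\frac{9-x^4}{r^2},\\
q^{-1}L(1/r)+\kappa^{-1}L(\cos x)&=\frac{r-|x|}{r^2}+\frac{x\sin x-\cos x}{2r^2}\le\frac1r-\frac1{2r^2}.
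\end{align*}
Define
\[
V=\frac rq+\frac{4x^4}{\kappa}+80\Bigl(\frac1{qr}+\frac{1+\cos x}{\kappa}\Bigr),\qquad
\Lambda=\frac r2+\frac{1+x^4}{r^2}.
\]
Both functions are positive and have compact sublevel sets in $S$. Adding the three lines with weights $1$, $4$ and $80$ gives
\[
LV\le-\Lambda+\frac{80}{r}-\frac{2}{r^2}\le800-\Lambda .
\]
The coefficients are locally Lipschitz on $S$, so there is a unique solution up to the first time $T_n$ at which $V(Y_t)\ge n$. By (\ref{Ito}),
\[
E_yV(Y_{t\wedge T_n})+E_y\int_0^{t\wedge T_n}\Lambda(Y_s)\,ds\le V(y)+800t .
\]
Hence $P_y(T_n\le t)\le(V(y)+800t)/n$, which rules out explosion. This bound is locally uniform in $y$, and on $\{V\le n\}$ the coefficients agree with globally Lipschitz ones. Therefore the transition operators $P_u$ preserve the bounded continuous functions. Letting $n\to\infty$ also gives
\[
Q_t\Lambda(y)\le800+V(y)/t,
\]
which proves tightness. Limit points are invariant because $|Q_tP_uf-Q_tf|\le2u\|f\|_\infty/t$ for bounded continuous $f$.

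Finally, for invariant $\mu$ we have
\[
E_\mu(\Lambda\wedge n)=E_\mu\, Q_t(\Lambda\wedge n)\le E_\mu\min\{n,\,800+V/t\}.
\]
Let $t\to\infty$ and then $n\to\infty$. This gives $E_\mu\Lambda\le800$, and $\theta^2(1+x^4)\le\kappa\Lambda$. \epf

\subsection{Time change and uniqueness}
\label{unique}

On the clock $\tau_t=\int_0^t\theta_s^2\,ds$, the position will turn out to be an ordinary Ornstein--Uhlenbeck process. Accordingly, for a continuous path $B$ with $B_0=0$, consider the system
\begin{equation}
\label{changed}
U_s=U_0-\frac12\int_0^sU_v\,dv+B_s,\qquad H_s'=\frac q{H_s}-\frac{|U_s|}{\sqrt{2\pi}} .
\end{equation}

\begin{lem}
\label{forget}
From every point of $S$, the system (\ref{changed}) has a unique solution in $S$ for all $s\ge0$. The distance between two solutions driven by the same $B$ tends to $0$ as $s\to\infty$.
\end{lem}

\pf The first equation is linear. In the second, $(H^2)'\le2q$, and $H'>0$ whenever $H|U|<\sqrt{2\pi}\,q$. So $H$ reaches neither $\infty$ nor $0$ in finite time.

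For two solutions we have $U_s-\tilde U_s=(U_0-\tilde U_0)e^{-s/2}$. Both $H_s$ and $\tilde H_s$ are at most $w_s=(H_0^2+\tilde H_0^2+2qs)^{1/2}$, and $w'/w=q/w^2$. Thus $D=|H-\tilde H|$ satisfies, almost everywhere,
\[
D'\le-\frac{q}{H\tilde H}\,D+|U-\tilde U|\le-\frac{w'}{w}\,D+|U_0-\tilde U_0|\,e^{-s/2}.
\]
So $(wD)'\le|U_0-\tilde U_0|\,w_se^{-s/2}$, which is integrable on $[0,\infty)$. Hence $wD$ is bounded and $D_s\to0$. \epf

\begin{lem}
\label{uniqueness}
The invariant distribution $\mu$ is unique. With $d\nu=\theta^2d\mu/E_\mu(\theta^2)$, for every initial law and every bounded Lipschitz function $g(x,\theta)$,
\begin{equation}
\label{ratio}
\frac1{\tau_t}\int_0^t\theta_s^2\,g(Y_s)\,ds\longrightarrow E_\nu(g)\qquad\mbox{a.s.}
\end{equation}
\end{lem}

\pf By Lemma \ref{forget}, $\limsup_{T\to\infty}T^{-1}\int_0^Tg(U_s,H_s)\,ds$ depends only on $B$, and not on $(U_0,H_0)$. Restarting (\ref{changed}) at time $n$ shows that it depends only on $(B_{n+s}-B_n)_{s\ge0}$, for each $n$. When $B$ is a Brownian motion, the zero-one law therefore makes it a.s.\ equal to a constant $\ell(g)$.

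Now take any solution of (\ref{SDE}). It satisfies
\[
X_t=e^{-\tau_t/2}\Bigl(X_0+\int_0^te^{\tau_s/2}\theta_s\,dW_s\Bigr),
\]
and the stochastic integral has quadratic variation $e^{\tau_t}-1$. On $\{\tau_\infty<\infty\}$, the path $X$ is a.s.\ bounded by (F1). Then $R$ is bounded by (\ref{average}), so $\theta$ is bounded away from $0$, which forces $\tau_\infty=\infty$. Thus $\tau_\infty=\infty$ a.s.

By (F1) again, $\int_0^t\theta_s\,dW_s=B_{\tau_t}$ for a Brownian motion $B$. The pair defined by $(U_{\tau_t},H_{\tau_t})=(X_t,\theta_t)$ solves (\ref{changed}). Hence the left side of (\ref{ratio}) has upper limit $\ell(g)$ a.s.

Let $\mu$ be any invariant distribution and let $Y_0\sim\mu$. By Lemma \ref{existence} and (F2), $t^{-1}\int_0^t\theta_s^2g(Y_s)\,ds$ and $\tau_t/t$ converge a.s.\ and in $L^1$. The first limit is $\ell(g)$ times the second, so $E_\mu(\theta^2g)=\ell(g)E_\mu(\theta^2)$. That is, $E_\nu(g)=\ell(g)$. Since $\ell$ does not depend on $\mu$, this determines $\nu$, and therefore $\mu$. Applying the result to both $g$ and $-g$ gives (\ref{ratio}). \epf

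Lemmas \ref{existence} and \ref{uniqueness} show that $Q_t(y,\cdot)\to\mu$ weakly for each $y$. Integrating over the initial law proves part (a) of Theorem \ref{main}.

\subsection{Identifying the marginal distributions}
\label{identify}

\subsubsection{The $X$-marginal is not $N(0,1)$}

\begin{lem}
\label{notnormal}
Every invariant distribution $\mu$ with $E_\mu(X^4)<\infty$ satisfies (\ref{identity}). In particular, no invariant distribution has $X$-marginal $N(0,1)$.
\end{lem}

\pf Let $Y_0\sim\mu$. By (\ref{average}) and Minkowski's inequality, $\|R_t-e^{-qt}R_0\|_4\le\|X_0\|_4$. As $t\to\infty$, the variable $R_t-e^{-qt}R_0$ converges in law to $R_0$. Fatou's lemma gives $E_\mu(R^4)\le E_\mu(X^4)<\infty$.

Apply (\ref{Ito}) to $f=r^2x^2-r^4/2$. Here $f_{xx}-xf_x=2r^2(1-x^2)$ and $f_r=2r(x^2-r^2)$, so
\begin{align*}
df(X_t,R_t)={}&\bigl[\kappa(1-X_t^2)+2qR_t(|X_t|+R_t)(|X_t|-R_t)^2\bigr]dt\\
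&+2\sqrt\kappa\,R_tX_t\,dW_t .
\end{align*}
The fourth moments make $f$ and the drift integrable, and they make the last term a square integrable martingale. By stationarity the drift has mean zero. Dividing by $\kappa=2\pi q^2$ gives the equality in (\ref{identity}).

Suppose that the expectation on the right of (\ref{identity}) were zero. Then a.s.\ $|X_t|=R_t$ for all rational $t$, and by continuity for all $t$. Since $dR_t=q(|X_t|-R_t)\,dt$, the path $R$ would be constant, and hence so would the continuous path $X$. This is impossible, because $\langle X\rangle_t=\int_0^t\theta_s^2\,ds>0$.

The last assertion follows because $N(0,1)$ has a finite fourth moment and has second moment $1$. \epf

\subsubsection{The weighted marginal is $N(0,1)$}
\label{weighted}

Write $m_k=\int|x|^k\phi(x)\,dx$.

\begin{lem}
\label{normal}
Under $\nu$ we have $X\sim N(0,1)$ and $E_\nu\bigl(|X|\bigm|R\bigr)=R$. Consequently, for $k\ge1$,
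\begin{equation}
\label{moments}
E_\nu(R^k)\le m_k,\qquad E_\mu(|X|^k)\le\frac\pi2\,m_{k+2},\qquad E_\mu(R^k)\le\frac\pi2\,m_{k+2}.
\end{equation}
\end{lem}

\pf Let $Y_0\sim\mu$. For real $u$,
\[
d\,e^{iuX_t}=-\tfrac12\theta_t^2(u^2+iuX_t)e^{iuX_t}\,dt+iu\,\theta_te^{iuX_t}\,dW_t .
\]
By Lemma \ref{existence}, the drift is integrable, the last term is a martingale, and $\chi(u)=E_\nu(e^{iuX})$ is of class $C^1$. Taking expectations gives $u^2\chi(u)+u\chi'(u)=0$. Hence $\chi(u)=e^{-u^2/2}$.

Next let $g$ be continuous with compact support in $(0,\infty)$. The function $G(r)=\int_0^rg(v)v^{-2}dv$ is bounded, and
\[
dG(R_t)=\frac q\kappa\,\theta_t^2\,g(R_t)(|X_t|-R_t)\,dt .
\]
Taking expectations gives $E_\nu[g(R)(|X|-R)]=0$. As $g$ is arbitrary, $E_\nu\bigl(|X|\bigm|R\bigr)=R$.

Jensen's inequality now gives $E_\nu(R^k)\le m_k$ and $E_\nu(R^2)\ge m_1^2=2/\pi$. Since $d\mu=R^2d\nu/E_\nu(R^2)$, the other two bounds follow from H\"{o}lder's inequality. \epf

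Lemmas \ref{notnormal} and \ref{normal} prove part (b). Lemmas \ref{existence}, \ref{uniqueness} and \ref{normal} prove part (c). Theorem \ref{main} is established. \epf

\begin{rmk}
\textbf{The error in the earlier argument.} Lemma 2 of \citep{BB} claims that certain variables have mean zero. One of them (take $m=1$, $k=2$, $a=1/6$ there) is
\[
Z_t=e^{-\tau_t}\int_0^te^{\tau_s}X_s\theta_s\,dW_s .
\]
The argument given is that replacing $W$ by $-W$ shows $Z_t$ to be symmetric. But $X$ and $\theta$ also depend on $W$. Take $X_0=0$ and $\theta_0=1$. Replacing $W$ by $-W$ then turns $(X,\theta)$ into $(-X,\theta)$, and so leaves $Z_t$ unchanged.

The conclusion of that lemma fails as well. For the same starting point, It\^{o}'s lemma gives $X_t^2=1-e^{-\tau_t}+2Z_t$. If $E(Z_t)$ were zero for all $t$, we would have $E(X_t^2)\le1$ for all $t$. Part (a) and Fatou's lemma would give $E_\mu(X^2)\le1$, contrary to part (b). The limiting moments in \citep[Section 3.3]{BB} are computed from this lemma.
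\end{rmk}

\subsubsection{Size of the discrepancy}

The statement of \citep{BB} is recovered as $q\to\infty$, and it is far from true for small $q$. Let $\mu_X$ be the $X$-marginal of $\mu$.

\begin{prop}
For every $q>0$ and every Borel set $A$, $|\mu_X(A)-\int_A\phi|\le4/q$. As $q\to0$, $\mu_X$ converges in total variation to the law with density $x^2\phi(x)$, and $E_\mu(X^2)\to3$.
\end{prop}

\pf For the first claim it suffices to bound $|E_\mu\bar h(X)|$, where $h:\mR\to[0,1]$ is continuous and $\bar h=h-\int h\phi$. Define $f$ by $f(0)=0$ and
\[
f'(x)=\frac1{\phi(x)}\int_{-\infty}^x\bar h\phi=-\frac1{\phi(x)}\int_x^\infty\bar h\phi .
\]
Then $f''-xf'=\bar h$ and $|f'(x)|\le\int_0^\infty e^{-|x|v-v^2/2}dv\le\sqrt{\pi/2}$. Apply (\ref{Ito}) to $r^2f(x)$ and take stationary expectations, which (\ref{moments}) permits. This gives
\[
\pi q^2\,E_\mu\bar h(X)=-2q\,E_\mu\bigl[f(X)R\,(|X|-R)\bigr].
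\]
Now $|f(x)|\le\sqrt{\pi/2}\,|x|$, and $ab|a-b|\le(a^3+b^3)/4$ for $a,b\ge0$. With (\ref{moments}) and $m_5=8\sqrt{2/\pi}$ we obtain
\[
|E_\mu\bar h(X)|\le\frac2{\pi q}\sqrt{\frac\pi2}\cdot\frac\pi4\,m_5=\frac4q .
\]

For the second claim put $\Delta=R-|X|$, so that $\Delta^+\le R$. By (\ref{identity}) and (\ref{moments}),
\[
E_\nu\bigl[(\Delta^+)^6\bigr]\le E_\nu(R^4\Delta^2)=E_\nu(R^2)\,E_\mu(R^2\Delta^2)\le\pi q\,E_\mu(X^2)\le\frac{3\pi^2}{2}\,q .
\]
Since $E_\nu(\Delta)=0$, it follows that $E_\nu|\Delta|=2E_\nu(\Delta^+)\to0$ as $q\to0$. Each $\nu$-moment of $X$ and $R$ is bounded uniformly in $q$, so $E_\nu(|\Delta|^k)\to0$ for every $k\ge1$. Hence $E_\nu(R^2)\to1$ and
\[
E_\nu\Bigl[(1+X^2)\,\Bigl|\frac{R^2}{E_\nu(R^2)}-X^2\Bigr|\Bigr]\longrightarrow0 .
\]
As $d\mu=R^2d\nu/E_\nu(R^2)$ and $X\sim N(0,1)$ under $\nu$, both limits follow. \epf

\section{Conclusion}
\label{conclusion}

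For a standard Normal target, the diffusion of Basak and Biswas has a unique invariant distribution, but its $X$-marginal is never the target. The process slows down after spending time in the tails, and this inflates the second moment by the amount shown in (\ref{identity}). Weighting by $\theta^2$ removes the bias exactly.

Our convergence statements concern time averages. We have not studied the convergence of the law of $Y_t$ without averaging, or the smoothness of the joint invariant law. Neither is needed for the disproof or for the correction. Theorem \ref{main} is also a statement about the diffusion (\ref{SDE}) alone, whose adaptation never dies out. It does not imply a bias for discrete samplers whose adaptation diminishes along the run.

\end{document}
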